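# On Generic Non-Uniqueness of Nearest Points in a Smooth Strictly Convex Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a nonseparable real Banach space $X$ whose norm is Gâteaux smooth and strictly convex, and a closed set $S\subset X$, such that every point of a residual subset of $X$ has continuum many nearest points in $S$. Thus Stechkin's problem on generic uniqueness has a negative answer even for smooth spaces. The space is also midpoint locally uniformly rotund and weakly $\mathcal K$-analytic, and it has the Radon–Nikodým property and a 1-unconditional basis. In the same space, the generalized $f$-projection onto any closed set is single-valued on a residual subset of $X^*$, provided that $f$ is lower semicontinuous, bounded below and finite somewhere on the set.

**2020 Mathematics Subject Classifications:** 41A65, 46B20, 46B26, 49J52

**Key Words and Phrases:** metric projection, generalized $f$-projection, Stechkin's problem, smooth norm, residual set

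## 1. Introduction

Alber [1] introduced the generalized projection $\pi_S$ as a substitute for the metric projection $P_S$ outside Hilbert spaces. Wu and Huang [2] added a perturbation $f$ to obtain $\pi_S^f$. Nonconvex sets were treated by Bounkhel [3] and by Bounkhel and Bachar [4]. In reflexive spaces with smooth dual norm, Al Tane and Keong [5] showed that $\pi_S^f(x^*)$ is a single point wherever the value function $M_{f,S}$ has a Fréchet subgradient. Since $\|\cdot\|^2-M_{f,S}$ is convex, such results reduce generic uniqueness to the differentiability of convex functions. We ask whether a smooth and strictly convex norm gives generic uniqueness for the metric projection, on which this theory is modelled.

Stechkin [6] proved that, in a strictly convex Banach space, the points with at most one nearest point in a given set are dense. He proved that they are residual if the norm is locally uniformly rotund, and asked whether strict convexity suffices. The companion problem of generic existence was settled by Lau [7] and Konyagin [8]. Generic uniqueness holds in separable strictly convex spaces (see Zajíček [9]), although the exceptional set can be dense even in Euclidean space [10]. Accounts of the subject are given in [11, 12].

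The strongest general positive result known to us comes from the intermediate differentiability theorem of Fabian and Preiss [13]. It gives generic uniqueness in every strictly convex subspace of an Asplund generated space. This covers strictly convex subspaces of weakly compactly generated spaces. It also covers strictly convex norms that are Fréchet smooth or, by [14], uniformly Gâteaux smooth.

These results leave open the case of a Gâteaux smooth, strictly convex norm, which is exactly the case where the duality mapping is single-valued and injective. There is good reason to expect uniqueness here. By the theorem of Preiss, Phelps and Namioka [15], every continuous convex function on a smooth Banach space is generically Gâteaux differentiable. Hence no counterexample can come from the nondifferentiability of a convex function (see Example 1).

We show that generic uniqueness nevertheless fails. In Theorem 1, a generic point of a smooth strictly convex space is the midpoint of continuum many pairs of its nearest points. The one example shows that the positive results above cannot be extended:

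- from Fréchet or uniform Gâteaux smoothness to Gâteaux smoothness;
- from local uniform rotundity to midpoint local uniform rotundity;
- from subspaces of weakly compactly generated spaces to weakly $\mathcal K$-analytic spaces.

The norm draws on several known ideas. Indexing a basis by rates of growth goes back to Talagrand [16], and related spaces with unconditional bases were studied by Argyros and Mercourakis [17]. We also use Nakano's variable exponents and the 2-convexification of a lattice [18]. These are combined so that the norm is smooth, yet a single basis vector can be almost additive with infinitely many prescribed blocks (Lemma 4). We then build a Lipschitz function which, at a generic point, tolerates a positive error on each block (Lemma 5). This turns approximate additivity into exact nearest points (Lemma 6).

## 2. Mathematical Preliminaries

All spaces are real. A set is *residual* if it contains a dense $G_\delta$ set. For a unit vector $y$ of a Banach space $Y$, the duality mapping is
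$$J(y)=\{\phi\in Y^*:\|\phi\|=\langle\phi,y\rangle=1\}.$$
The norm is *smooth*, that is, Gâteaux differentiable off the origin, if and only if each $J(y)$ is a singleton. It is *strictly convex* if and only if these sets are disjoint for distinct unit vectors. It is *midpoint locally uniformly rotund* (MLUR) if $\|y\pm z^n\|\to\|y\|$ for both signs implies $z^n\to0$.

A subset of $Y$ is *weakly $\mathcal K$-analytic* if, in the weak topology, it is the image of $\mathbb N^{\mathbb N}$ under an upper semicontinuous compact-valued map. We use the following published facts.

(F1) A continuous convex function on an open convex subset of a smooth Banach space is Gâteaux differentiable on a residual subset of its domain [15].

(F2) A Banach space that is the closed linear span of a weakly $\mathcal K$-analytic subset is weakly $\mathcal K$-analytic [16].

(F3) A space with a boundedly complete Schauder basis has the Radon–Nikodým property (RNP). A Banach space has the RNP if and only if all its closed separable subspaces do [19].

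(F4) If $Y$ has the RNP, every continuous, weak* lower semicontinuous convex function on $Y^*$ is Fréchet differentiable on a residual set [20].

**Definition 1.** Let $S\subset Y$ be nonempty and closed. Put
$$d_S(y)=\inf_{u\in S}\|y-u\|,\qquad P_S(y)=\{u\in S:\|y-u\|=d_S(y)\}.$$
For $f:Y\to\mathbb R\cup\{\infty\}$ and $y^*\in Y^*$, put
$$V^f(y^*,u)=\|y^*\|^2-2\langle y^*,u\rangle+\|u\|^2+f(u),\qquad M_{f,S}(y^*)=\inf_{u\in S}V^f(y^*,u).$$
The set of points of $S$ attaining this infimum is $\pi_S^f(y^*)$.

**Example 1.** Let $Y$ be smooth and strictly convex, and suppose that $Y\setminus S$ is convex. Then $d_S$ is concave on $Y\setminus S$. By (F1), it has a Gâteaux derivative $\phi$ at a generic $y\notin S$, and $\|\phi\|\le1$. If $u\in P_S(y)$, then $d_S$ decreases at unit rate along $[y,u]$, so $\langle\phi,y-u\rangle=\|y-u\|$. Strict convexity allows at most one such $u$. The same reasoning applies whenever $d_S$ is locally a difference of continuous convex functions off $S$.

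We now define our space. Let $\Sigma$ be the set of continuous nonincreasing functions $\sigma:(0,1]\to[2,\infty)$, and let
$$\Gamma=[0,1)\times\mathbb R\times\Sigma .$$
We write $t=(p_t,c_t,\sigma_t)$ for $t\in\Gamma$ and call $p_t$ the *position* of $t$. The label $c_t$ plays no role in the norm and is first used in Definition 3. The indicator of $A\subset\Gamma$ is $1_A$, and $e_t=1_{\{t\}}$.

**Definition 2.** A *window* is a pair $w=(b,h)\in[0,1]\times(0,1]$. For $t\in\Gamma$, $u\in[0,1]$ and $\zeta\in[0,1]^\Gamma$, put
$$\rho_w(t)=\max\{h,|p_t-b|\},\qquad \mu_{w,t}(u)=\frac{\rho_w(t)}{h}\,u^{\sigma_t(\rho_w(t))},\qquad \mu_w(\zeta)=\sum_{t}\mu_{w,t}(\zeta_t).$$
We call $w$ a *window for* $\zeta$ if $\mu_w(\zeta)\le1$. We call $\zeta$ *thin* if distinct elements of its support have distinct positions.

Let $L$ be the set of thin $\zeta\in[0,1]^\Gamma$ that have a window. Let $K$ be the closed convex hull of $L$ in the product topology. Define
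$$\|x\|=\sup_{\xi\in K}\sum_t|x_t|\sqrt{\xi_t},\qquad X=\{x\in\mathbb R^\Gamma:\|x\|<\infty\}.\tag{1}$$

Each $e_t$ belongs to $L$, with window $(p_t,1)$. If $0\le\zeta'\le\zeta\in L$, then $\zeta'\in L$. From now on, $X$ denotes the space (1).

## 3. On $P_S(x)$ and $\pi_S^f(x^*)$ for a Nonconvex Set $S$

We begin with the basic structure of $X$ and its dual.

**Lemma 1.**

*(i) The set $L$ is compact. Each $\xi\in K$ is represented by a Radon probability measure $\nu$ on $L$, in the sense that $\xi_t=\int_L\zeta_t\,d\nu(\zeta)$ for all $t$.*

*(ii) $X$ is a Banach space, $\|e_t\|=1$, and $|x|\le|y|$ implies $\|x\|\le\|y\|$. For $x\in X$ and $A\subset\Gamma$,*
$$\|x\|^2\ge\|x1_A\|^2+\|x-x1_A\|^2.\tag{2}$$
*The finitely supported vectors are dense. Hence $(e_t)$ is a 1-unconditional basis, and each $x\in X$ has countable support.*

*(iii) Under the pairing $\langle\phi,x\rangle=\sum_t\phi_tx_t$, the unit ball of $X^*$ is*
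$$W=\{\phi\in\mathbb R^\Gamma:\ \phi^2\le\xi\text{ for some }\xi\in K\}.$$

**Proof.** (i) Let a net $\zeta^i\in L$, with windows $w_i=(b_i,h_i)$, converge to $\zeta$. Then $\zeta$ is thin. Passing to a subnet, assume $(b_i,h_i)\to(b,h)\in[0,1]^2$. If $h>0$, taking limits in finite partial sums shows that $(b,h)$ is a window for $\zeta$.

If $h=0$ and $p_t\ne b$, then $\rho_{w_i}(t)\to|p_t-b|>0$ and
$$(\zeta^i_t)^{\sigma_t(\rho_{w_i}(t))}\le h_i/\rho_{w_i}(t)\to0,$$
so $\zeta_t=0$. Being thin, $\zeta$ then has at most one nonzero coordinate, and again $\zeta\in L$. Thus $L$ is compact. The barycentres of Radon probability measures on $L$ form a compact convex set containing $L$, and therefore containing $K$.

(ii) Monotonicity and $\|e_t\|=1$ are immediate. The norm dominates the supremum norm and is lower semicontinuous for pointwise convergence, so $X$ is complete.

Using $\lambda\xi+(1-\lambda)\xi'$ in (1), with $\xi,\xi'\in K$, gives
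$$\|x\|\ge\sqrt\lambda\,\|x1_A\|+\sqrt{1-\lambda}\,\|x-x1_A\|\qquad(0\le\lambda\le1).$$
Maximizing over $\lambda$ proves (2). Since $\|x\|$ is the supremum of $\|x1_A\|$ over finite $A$, density follows from (2).

(iii) The set $W$ is convex, symmetric and pointwise compact, and $\|x\|=\sup_{\phi\in W}\langle\phi,x\rangle$. By (ii) it is weak* compact. The separation theorem shows that it is the whole dual ball. $\square$

The square root in (1) is responsible for the next lemma.

**Lemma 2.** *The norm of $X$ is smooth, strictly convex and MLUR.*

**Proof.** Let $\|x\|=1$ and $E=\operatorname{supp}x$. Call $\xi\in K$ a *maximizer* for $x$ if it attains the supremum in (1). If $\phi\in J(x)$ and $\phi^2\le\xi\in K$, then
$$1=\sum_t\phi_tx_t\le\sum_t|x_t|\sqrt{\xi_t}\le1.\tag{3}$$
So maximizers exist. Fix a maximizer $\xi$ and a measure $\nu$ representing it.

*Step 1: linearization.* For $\zeta\in L$ and $\varepsilon>0$ we have $(\xi+\varepsilon\zeta)/(1+\varepsilon)\in K$. Hence
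$$\sum_{t\in E}|x_t|\left(\sqrt{\xi_t+\varepsilon\zeta_t}-\sqrt{\xi_t}\right)\le\sqrt{1+\varepsilon}-1\le\varepsilon/2.\tag{4}$$
Taking $\zeta=e_t$ and letting $\varepsilon\to0$ shows that $\xi_t>0$ for $t\in E$.

Put $\omega_t=|x_t|/\sqrt{\xi_t}$ on $E$ and $\omega_t=0$ elsewhere, and let $\ell(\zeta)=\sum_t\omega_t\zeta_t$. Dividing (4) by $\varepsilon$ and applying Fatou's lemma gives $\ell\le1$ on $L$. Since $E$ is countable, $\int\ell\,d\nu=\ell(\xi)=1$. Therefore
$$\ell(\zeta)=1\quad\text{for $\nu$-almost every }\zeta.\tag{5}$$

*Step 2: recovering the weights.* Let $\zeta\in L$ satisfy $\ell(\zeta)=1$. Fix any window $w$ for $\zeta$, let $T=\operatorname{supp}\zeta$, and put $\kappa_t=\mu_{w,t}'(\zeta_t)>0$ for $t\in T$. We claim that
$$\omega_t=\frac{\kappa_t}{\sum_{s\in T}\kappa_s\zeta_s}>0\qquad(t\in T).\tag{6}$$

Since $\ell(\zeta)=1$, it suffices to show that $\omega_t/\kappa_t$ is constant on $T$. Otherwise there are distinct $s,t\in T$ and $\theta>1$ with $\omega_s/\kappa_s>\theta\omega_t/\kappa_t$. We have $\zeta_s<1$, because $\mu_{w,s}(1)\ge1$ and $\mu_{w,t}(\zeta_t)>0$. Increase $\zeta_s$ by $\varepsilon/\kappa_s$ and decrease $\zeta_t$ by $\theta\varepsilon/\kappa_t$. This changes $\mu_w$ by $(1-\theta)\varepsilon+o(\varepsilon)$, so the new vector lies in $L$ for small $\varepsilon$. Its $\ell$-value exceeds $1$, a contradiction.

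By (5) and (6), almost every $\zeta$ is supported in $E$. Thus $\operatorname{supp}\xi=E$.

*Step 3: smoothness.* Two maximizers for $x$ agree on $E$ by strict concavity of the square root, and both vanish off $E$. So $\xi$ is unique. By (3), every $\phi\in J(x)$ satisfies $\phi_t=\operatorname{sign}(x_t)\sqrt{\xi_t}$ for all $t$.

*Step 4: strict convexity.* Suppose that unit vectors $x,x'$ have the same supporting functional $\phi$. By Step 3, they have the same support, the same signs and the same maximizer $\xi=\phi^2$. Use one measure $\nu$ for both, and let $\omega',\ell'$ correspond to $x'$.

Given $t\in E$, the set $\{\zeta:\zeta_t>0\}$ has positive measure. By (5) it contains a $\zeta$ with $\ell(\zeta)=\ell'(\zeta)=1$. Applying (6) twice with the same window gives $\omega_t=\omega'_t$. Hence $x=x'$.

*Step 5: MLUR.* Let $\|x\pm z^n\|\to\|x\|=1$. It suffices to show that each such sequence has a subsequence tending to $0$. Supports are countable, so we may assume $z^n\to z$ pointwise. Then $\|x\pm z\|\le1$, and $z=0$ by Step 4. For finite $A$, applying (2) to $x+z^n$ and to $x$ gives
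$$\limsup_n\|z^n\|\le2\left(1-\|x1_A\|^2\right)^{1/2}.$$
The right side can be made arbitrarily small. $\square$

The first part of the following proof follows the pattern of Talagrand's example [16].

**Lemma 3.** *The space $X$ is weakly $\mathcal K$-analytic and has the RNP.*

**Proof.** For $k\in\mathbb N^{\mathbb N}$, let
$$H(k)=\{0\}\cup\{e_t:\sigma_t(1/n)\le k_n\text{ for all }n\}.$$
These sets cover the basis. Let $k^j\to k$ and $y^j\in H(k^j)$. We show that a subsequence of $(y^j)$ converges weakly to a point of $H(k)$.

A vector that occurs infinitely often belongs to $H(k)$. So we may assume that $y^j=e_{t_j}$ with distinct $t_j$. Let $\zeta\in L$ have window $(b,h)$, choose $n\ge1/h$, and put $N=\sup_jk^j_n<\infty$. Then $\sum_j\zeta_{t_j}^N\le1$, so $\zeta_{t_j}\to0$. By dominated convergence, $\xi_{t_j}\to0$ for every $\xi\in K$. Lemma 1(iii) now gives $e_{t_j}\to0$ weakly.

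It follows that $H$ is weakly upper semicontinuous. Its values are weakly compact by the Eberlein–Šmulian theorem, so (F2) applies.

Every separable subspace of $X$ lies in the closed span of countably many $e_t$. By (1) and Lemma 1(ii), these vectors form a boundedly complete basis of that span. The RNP follows from (F3). $\square$

Apart from Lemma 1(ii), the next lemma is the only property of the norm needed to construct $S$.

**Lemma 4.** *Let $a\in[0,1)$, $x\in X$ and $r>0$. Let $(B_n)$ be a finite or infinite sequence of finite subsets of $\Gamma$, and let $\delta_n>0$ and $d_n\in(0,1]$. Assume that*
$$0<|p_s-a|\le d_n\qquad(s\in B_n),$$
*and that $d_n\to0$ if the sequence is infinite. Then there is $\sigma\in\Sigma$ such that every $t=(a,c,\sigma)$, $c\in\mathbb R$, satisfies*
$$\|x1_D\pm re_t\|\ge\|x1_D\|+r-\delta_n\qquad\text{for all $n$ and all }D\subset B_n.\tag{7}$$

**Proof.** First fix $n$ and $D$, and write $z=x1_D$ and $d=d_n$. Choose $\theta\in(0,1)$ with $(1-\theta)(\|z\|+r)\le\delta_n$. Since $D$ is finite, some convex combination $\xi$ of vectors $\zeta^1,\dots,\zeta^k\in L$ satisfies
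$$\sum_s|z_s|\sqrt{\xi_s}\ge\sqrt\theta\,\|z\|.$$
We may assume that each $\zeta^i$ is supported in $D$.

Each $\zeta^i$ has a window $w_i=(b_i,h_i)$ with
$$\max\{h_i,|a-b_i|\}\le2d.\tag{8}$$
Indeed, if a window $w$ for $\zeta^i$ violates (8), then $\rho_w(s)>d$ for every $s\in D$. Since each $\sigma_s$ is nonincreasing,
$$\mu_{(a,d)}(\zeta^i)=\sum_{s\in D}(\zeta^i_s)^{\sigma_s(d)}\le\mu_w(\zeta^i)\le1,$$
and we can use the window $(a,d)$ instead.

Choose $N\ge2$ with $\theta^2+\theta^N/h_i\le1$ for all $i$. Suppose that $p_t=a$ and that $\sigma_t\ge N$ on $(0,\min\{1,2d\}]$. Then $\theta(\zeta^i+e_t)$ is thin, and (8) gives
$$\mu_{w_i}\big(\theta(\zeta^i+e_t)\big)\le\theta^2+\theta^N/h_i\le1.$$
Thus $\theta(\xi+e_t)\in K$, and
$$\|z\pm re_t\|\ge\theta(\|z\|+r)\ge\|z\|+r-\delta_n.$$

Let $N_n$ be the largest of the numbers $N$ obtained for the subsets of $B_n$, and define
$$\sigma(u)=2+\sum_nN_n\max\{0,\,3-u/d_n\}.$$
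The sum is locally finite on $(0,1]$, so $\sigma\in\Sigma$. Also $\sigma(u)\ge N_n$ whenever $u\le2d_n$, which proves (7). $\square$

We next define the function whose sublevel set will give the holes of $S$. For finite $A\subset\Gamma$, write
$$p(A)=\max_{s\in A}p_s,\qquad A[a]=\{s\in A:p_s\ge a\},$$
with $p(\emptyset)=0$.

**Definition 3.** A *string* is a pair $\alpha=(A,q)$, where $A\subset\Gamma$ is finite and $q\in[0,1)$. Its *terms* at $x\in X$ are:

- the *free term* $\|x1_A\|$;
- for each $s\in A$ with $p_s>q$, the *term of $s$*, namely $c_s+\|x1_{A[p_s]}\|$.

Let $m_\alpha(x)$ be the least of these terms, and put
$$g_\alpha(x)=m_\alpha(x)-q-p(A),\qquad F(x)=\sup_\alpha g_\alpha(x).$$
A string $\alpha$ is *$\delta$-optimal at $x$* if $g_\alpha(x)>F(x)-\delta$.

A string with $q=p(A)$ has only its free term. Consequently
$$\|x\|-2\le F(x)\le\|x\|.\tag{9}$$
Every term is 1-Lipschitz, and hence so are $m_\alpha$, $g_\alpha$ and $F$.

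**Definition 4.** A *$\delta$-certificate* for $x$ is a string $\alpha=(A,q)$ together with an element $t\in A$ such that the following hold.

(C1) The string $\alpha$ is $14\delta$-optimal at $x$, and $15\delta<|x_t|<17\delta$. Moreover $p_t>q$, and $p_t>p_s$ for all $s\in A\setminus\{t\}$.

(C2) Every string $\beta=(B,q')$ that is $\delta$-optimal at $x$ satisfies
$$t\in B,\qquad q\le q'<p_t,\qquad p(B)<1-\delta.$$

(C3) For every such $\beta$, each term of $\alpha$ at $x$, other than the term of $t$, is at least $m_\beta(x)+\delta$.

The margin in (C3) will absorb the error in (7).

**Lemma 5.** *There is a dense $G_\delta$ set $G\subset X$ each of whose points has $\delta$-certificates for arbitrarily small $\delta>0$.*

**Proof.** Fix a finitely supported $y$. For every sufficiently small $\delta$, we find an open ball within distance $17\delta$ of $y$ all of whose points have a $\delta$-certificate. The union of all such balls with $\delta<1/n$, as $y$ varies, is then open and dense. The intersection of these unions over $n$ is the required $G$.

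*Step 1: a maximizing string for $y$.* Let $E=\operatorname{supp}y$ and $Q=\{0\}\cup\{p_s:s\in E\}$. Call $(A,q)$ *reduced* if $A\subset E$ and $q\in Q$. There are finitely many reduced strings.

For any string $\beta=(B,q')$, put $\bar q=\max(Q\cap[0,q'])$ and $\bar\beta=(B\cap E,\bar q)$. Each term of $\bar\beta$ at $y$ is also a term of $\beta$ at $y$. Hence
$$g_\beta(y)\le g_{\bar\beta}(y)-(q'-\bar q)-\big(p(B)-p(B\cap E)\big).\tag{10}$$
So $F(y)$ is attained by a reduced string. Any string $(A,q)$ attaining $F(y)$ has $q\le p(A)$, since otherwise $(A,p(A))$ would give a larger value.

Among the reduced strings attaining $F(y)$, choose $(A_0,q_0)$ with $a_0=p(A_0)$ as large as possible and, subject to that, with $q_0$ as small as possible. Let $m$ be its least term at $y$. Then $F(y)=m-q_0-a_0$.

*Step 2: adding one coordinate.* Take $\delta>0$ so small that $16\delta$ is less than:

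- the distance between any two distinct points of $Q\cup\{1\}$;
- every nonzero number $F(y)-g_\gamma(y)$ with $\gamma$ reduced.

Then $a_0+8\delta\in[0,1)\setminus Q$. Lemma 4, applied to the single set $E$, gives an index
$$t=(a_0+8\delta,\ m-4\delta,\ \sigma)$$
such that $\|y1_D+16\delta e_t\|\ge\|y1_D\|+15\delta$ for all $D\subset E$.

Put $z=y+16\delta e_t$ and $\alpha=(A_0\cup\{t\},q_0)$. At $z$, the term of $t$ in $\alpha$ equals $m+12\delta$, and all other terms are at least $m+15\delta$. Therefore $g_\alpha(z)=F(y)+4\delta$.

*Step 3: verification.* Let $\|x-z\|<\delta$. Then
$$g_\alpha(x)>F(y)+3\delta>F(x)-14\delta,$$
and the remaining parts of (C1) are clear.

Let $\beta=(B,q')$ be $\delta$-optimal at $x$. Then $g_\beta(x)>F(y)+2\delta$, so $g_\beta(z)>F(y)+\delta$. This forces $t\in B$, since otherwise $g_\beta(z)=g_\beta(y)\le F(y)$. It also gives $g_\beta(y)>F(y)-15\delta$. By (10),
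$$\big[F(y)-g_{\bar\beta}(y)\big]+\big[q'-\bar q\big]+\big[p(B)-p(B\cap E)\big]<15\delta.\tag{11}$$

All three brackets are nonnegative. By the choice of $\delta$, the string $\bar\beta$ attains $F(y)$, so $p(B\cap E)\le a_0$. Since $p(B)\ge a_0+8\delta$, inequality (11) and the spacing of $Q$ force $p(B\cap E)=a_0$. Step 1 now gives $q_0\le\bar q\le a_0$. Using (11) again,
$$q_0\le q'<a_0+7\delta<p_t,\qquad p(B)<a_0+15\delta<1-\delta.$$
This proves (C2).

Finally, $t$ has a term in $\beta$ because $p_t>q'$. Since $B[p_t]\cap E=\emptyset$, this term equals $m+12\delta$ at $z$. Thus $m_\beta(x)<m+13\delta$. The terms of $\alpha$ at $x$, other than that of $t$, exceed $m+14\delta$. This proves (C3). $\square$

We now join a sequence of certificates and pass to their limiting position.

**Lemma 6.** *For each $x\in G$ and $r>0$, there are continuum many $t\in\Gamma$ such that*
$$F(x+re_t)=F(x-re_t)=F(x)+r.$$

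**Proof.** Choose $\delta_n$-certificates $\big(\alpha_n=(A_n,q_n),\,t_n\big)$ for $x$ with $14\delta_{n+1}<\delta_n$. Put $a_n=p_{t_n}=p(A_n)$ and $m_n=m_{\alpha_n}(x)$.

For $k>n$, the string $\alpha_k$ is $\delta_n$-optimal at $x$. So (C2) gives
$$t_n\in A_k,\qquad q_n\le q_k<a_n,\qquad a_k<1-\delta_n.\tag{12}$$
Also $|x_{t_k}|<17\delta_k<15\delta_n<|x_{t_n}|$. Hence $t_k\ne t_n$, and (C1) gives $a_n<a_k$. Thus $(a_n)$ increases strictly to some $a<1$.

Define
$$B_1=A_1,\qquad B_n=A_n[a_{n-1}]\quad(n\ge2).$$
All positions in these sets are less than $a$, and for $n\ge2$ those in $B_n$ lie in $[a_{n-1},a_n]$. Lemma 4 provides $\sigma$ for which (7) holds. Let $t=(a,c,\sigma)$, where $c\ge\|x\|$ and $x_t=0$. Since $x$ has countable support, there are continuum many such $t$.

Let $v$ be either of $x\pm re_t$. For $k\ge2$, consider the string
$$\gamma_k=(B_1\cup\dots\cup B_k\cup\{t\},\ q_1).$$
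We claim that every term of $\gamma_k$ at $v$ is at least $m_k+r-\delta_k$.

*Case 1: the term of $t$.* It equals $c+r$, and $c\ge\|x\|\ge m_k$.

*Case 2: the free term.* By monotonicity of the norm, (7), and (C3) for $\alpha_1$, it is at least
$$\|x1_{A_1}\|+r-\delta_1\ge m_k+r.$$

*Case 3: the term of some $s\ne t$ with $p_s>q_1$.* Let $n\le k$ be the largest index with $s\in B_n$. Then $p_s>q_n$: this is assumed if $n=1$, and otherwise $p_s\ge a_{n-1}>q_n$ by (12). So $s$ has a term in $\alpha_n$, whose value at $x$ is
$$\tau=c_s+\|x1_D\|,\qquad D=A_n[p_s]\subset B_n.$$
By monotonicity and (7), the term of $s$ in $\gamma_k$ at $v$ is at least $\tau+r-\delta_n$.

If $n=k$, then $\tau\ge m_k$, as required. If $n<k$, then $s\ne t_n$, because $t_n\in B_{n+1}$ and $n$ is maximal. In that case (C3), with $\beta=\alpha_k$, gives $\tau\ge m_k+\delta_n$. The claim is proved.

Since $q_1\le q_k$, we obtain
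$$F(v)\ge m_k+r-\delta_k-q_1-a\ge g_{\alpha_k}(x)+r-\delta_k-(a-a_k).$$
Letting $k\to\infty$ gives $F(v)\ge F(x)+r$. The reverse inequality holds because $F$ is 1-Lipschitz. $\square$

For comparison, we record how $\pi_S^f$ behaves. The next lemma is a known form of Stegall's variational principle [21]. Its last step parallels [5, Lemma 2].

**Lemma 7.** *Let $Y$ have the RNP and let $C\subset Y$ be closed. Let $f:Y\to\mathbb R\cup\{\infty\}$ be lower semicontinuous, bounded below and finite at some point of $C$. Then $\pi_C^f(y^*)$ is a singleton for all $y^*$ in a residual subset of $Y^*$.*

**Proof.** The function
$$\psi(y^*)=\|y^*\|^2-M_{f,C}(y^*)=\sup_{u\in C}\{2\langle y^*,u\rangle-\|u\|^2-f(u)\}$$
is finite, convex and weak* lower semicontinuous, hence continuous. By (F4), it has a Fréchet derivative $2z\in Y^{**}$ at a generic $y^*$.

If $u\in C$ and $V^f(y^*,u)\le M_{f,C}(y^*)+\varepsilon$, then
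$$2\langle h,u\rangle\le\psi(y^*+h)-\psi(y^*)+\varepsilon\qquad(h\in Y^*).$$
Taking all $h$ of norm $\sqrt\varepsilon$ shows that $\|u-z\|\to0$ uniformly as $\varepsilon\to0$. Thus every minimizing sequence converges to $z$. Since $C$ is closed and $f$ is lower semicontinuous, $\pi_C^f(y^*)=\{z\}$. $\square$

We can now prove the main result.

**Theorem 1.** *The nonseparable Banach space $X$ of Definition 2 has the following properties.*

*(i) Its norm is Gâteaux smooth, strictly convex and MLUR. It is weakly $\mathcal K$-analytic, and it has the RNP and a 1-unconditional basis.*

*(ii) There are a nonempty closed nowhere dense set $S\subset X$ and a residual set $R\subset X\setminus S$ such that, for each $x\in R$, both points*
$$x+d_S(x)e_t\quad\text{and}\quad x-d_S(x)e_t$$
*belong to $P_S(x)$ for continuum many $t\in\Gamma$.*

*(iii) For every closed $C\subset X$ and every lower semicontinuous $f$ that is bounded below and finite somewhere on $C$, the operator $\pi_C^f$ is single-valued on a residual subset of $X^*$.*

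**Proof.** Part (i) is Lemmas 1–3, and part (iii) follows from Lemma 7.

For (ii), let $\Omega=\{x:F(x)<1\}$. By (9), this open set is bounded and contains $0$. Let $x\in\Omega\cap G$ and $r=1-F(x)$. The open ball of radius $r$ about $x$ lies in $\Omega$. By Lemma 6, both points $x\pm re_t$ lie in $\partial\Omega$ for continuum many $t$.

By Zorn's lemma, choose a maximal family of pairwise disjoint sets of the form $\Omega_i=z^i+\lambda_i\Omega$, with $z^i\in X$ and $\lambda_i>0$. Its union is dense, because every open ball contains a set of this form. Put
$$S=X\setminus\bigcup_i\Omega_i,\qquad R=\bigcup_i\big(z^i+\lambda_i(\Omega\cap G)\big).$$
The set $S$ is closed and nowhere dense. It contains every $\partial\Omega_i$, since the $\Omega_i$ are open and disjoint, and in particular it is nonempty. After translation and scaling, the preceding paragraph gives the asserted nearest points for every $x\in R$.

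Finally, write $G=\bigcap_nO_n$ with each $O_n$ open and dense. By disjointness,
$$R=\bigcap_n\bigcup_i\big(z^i+\lambda_i(\Omega\cap O_n)\big).$$
Each of these unions is open and dense in $X$, so $R$ is residual. $\square$

## 4. Conclusion

Smoothness and strict convexity together do not guarantee generic uniqueness of nearest points. In the space constructed here, every continuous convex function is generically Gâteaux differentiable, and the generalized $f$-projections of Theorem 1(iii) are generically single-valued. Nevertheless, the metric projection onto one closed set generically has continuum many values. Nonseparability cannot be avoided, by [9]. We have not decided whether generic uniqueness of nearest points holds when both the norm and its dual norm are strictly convex.
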